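\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title[Limits of the exact comparison of contingency tables]{Limits of the exact comparison of contingency tables under quasi-symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact test of Bocci and Rapallo for comparing square contingency tables is run by Monte Carlo, which needs about $1/p$ samples to detect a $p$-value $p$. We ask whether any algorithm can do better when the number of categories is unrestricted. Under quasi-symmetry we show that the $p$-value for two tables can reproduce, with exponentially small error, the fraction of satisfying assignments of an arbitrary Boolean formula. Hence, for sample size $N$, it is NP-hard to distinguish $p\ge 2^{-N^{\varepsilon}}$ from $p\le 2^{-N^{1-\varepsilon}}$, although $p\ge 4^{-N}$ always holds. Moreover, the Monte Carlo cost $\alpha^{-1}\poly(N)$ of testing at level $\alpha$ cannot be lowered to $\alpha^{-\gamma}\poly(N)$ with $\gamma<1$, unless satisfiability of formulas with $n$ variables and size $m$ can be decided in randomized time $2^{\gamma n}\poly(m)$. Under quasi-independence the opposite holds. For a fixed number of tables, and up to a small additive tolerance on the test statistic, every $p$-value can be estimated with small relative error in randomized polynomial time.
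\end{abstract}

\maketitle

\section{Introduction}

Square contingency tables arise whenever the same categories are recorded twice, as in studies of rater agreement or of social mobility. Quasi-independence and quasi-symmetry are the standard log-linear models for such data, see \cite{agresti} and \cite{caussinus}. When the tables are sparse, the chi-square approximation is unreliable, and Algebraic Statistics replaces it with a simulation from the exact conditional distribution, see \cite{ds} and \cite{aht}. Bocci and Rapallo \cite{br} applied this method to the comparison of several tables. They test a model $M_0$, where all the tables share their parameters, inside a model $M_1$, where each table has its own, and they give a Markov basis for $M_0$.

A simulation has a limited resolution. In the mobility example of \cite{br}, none of the $10,000$ sampled tables is as extreme as the observed one, and the reported $p$-value is $0$. Even with independent samples, about $1/\alpha$ of them are needed to work at level $\alpha$, and multiple testing can make $\alpha$ very small. For other tests much effort has gone into avoiding this cost, through exact algorithms \cite{mehta,fast}, importance sampling \cite{harrison} and multilevel splitting \cite{golikov}.

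In this paper we determine how far the test of \cite{br} can be improved in this direction. The answer is different for its two base models. Let $N$ be the sample size and $I$ the number of categories.

Under quasi-symmetry, we encode any Boolean formula or branching program in two tables whose $p$-value is exponentially close to its fraction of satisfying assignments (Theorem \ref{main}). Two lower bounds follow (Corollary \ref{cor}), and each essentially matches an upper bound (Proposition \ref{mc}).
\begin{itemize}
\item For every $0<\varepsilon<1/2$ it is NP-hard to distinguish $p\ge 2^{-N^{\varepsilon}}$ from $p\le 2^{-N^{1-\varepsilon}}$, while $4^{-N}\le p\le 1$ always holds.
\item Testing at level $\alpha$, with a factor $2$ of slack on $\alpha$ and a unit tolerance on the statistic, takes time $\alpha^{-1}\poly(N,I)$ by Monte Carlo. Time $\alpha^{-\gamma}\poly(N,I)$ would give a randomized satisfiability algorithm with running time $2^{\gamma n}\poly(m)$ for all formulas with $n$ variables and size $m$.
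\end{itemize}
Thus plain Monte Carlo has the optimal exponent, under the hypothesis that no such algorithm exists with $\gamma<1$. Hypotheses of this kind were proposed in \cite{abboud}. Ours follows from the randomized form of the hypothesis in \cite{cygan} on clauses of unbounded width, which is reported in \cite[Sect.~1.2]{mit} to remain open after the recent refutations of the exponential time hypothesis for bounded width. Under quasi-independence, instead, we show that for a fixed number of tables the dependence on $1/\alpha$ disappears: up to a tolerance on the statistic, the $p$-value can be estimated with relative error in randomized polynomial time (Theorem \ref{qi}).

The closest negative results we know concern the fibers. Counting two-way tables with given margins is \#P-hard \cite{dkm}, and so is counting Eulerian orientations \cite{mw}, which is the normalizing constant of a quasi-symmetry fiber. These results leave approximation open. The fibers of three-way tables with fixed line sums are universal, and their Markov bases are arbitrarily complicated \cite{dlo}. Our situation is different, because the Markov basis of $M_0$ is explicit and its fibers can be sampled in polynomial time. The difficulty lies in the likelihood ratio statistic, which we use to detect directed cycles in the layers.

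Some questions remain. Our hard tables are sparse and have many categories. This last feature is unavoidable, since for fixed $I$ a fiber of two tables has polynomially many elements, but we do not know what happens when all the counts are positive. We also leave open quasi-independence with an unbounded number of tables.

Sect.~\ref{recall} recalls the test and proves the Monte Carlo upper bound. The encoding and the lower bounds are in Sect.~\ref{lower}, and the algorithm for quasi-independence is in Sect.~\ref{upper}. Two examples are worked out in Sect.~\ref{examples}.

\section{Exact tests, likelihoods and orientations}\label{recall}

Let $f=(f^1,\ldots,f^H)$ be $H$ tables of counts of size $I\times I$, called layers. We write $f^+$ for their sum, $N_h$ for the total of $f^h$, and $N=\sum_h N_h$. A positive table of means $\mu$ satisfies quasi-independence if $\mu_{i,j}=u_iv_j$ for $i\ne j$, with a free diagonal. It satisfies quasi-symmetry if $\mu_{i,j}=u_iv_js_{i,j}$ with $s_{i,j}=s_{j,i}$. The sufficient statistic $A^ty$ of a two-way table $y$ consists of the margins and the diagonal, together with the sums $y_{i,j}+y_{j,i}$ in the case of quasi-symmetry.

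Fix one of the two base models. Under $M_1$ each layer has its own table of means in the base model, and under $M_0$ these tables are proportional. The null distribution $\PP$ of the exact test lives on the fiber
\[
{\mathcal F}(f)=\{g \ : \ A^tg^+=A^tf^+, \ g^h \mbox{ has total } N_h \mbox{ for all } h\}\, ,
\]
and $\PP(g)$ is proportional to $1/\prod_{i,j,h}g^h_{i,j}!$.

Let $\varphi(x)=x\log x$, with natural logarithms and $\varphi(0)=0$. For a non-negative real table $y$ put
\[
\ell(y)=\sup_{\mu}\sum_{i,j}\left(y_{i,j}\log\mu_{i,j}-\mu_{i,j}+y_{i,j}\right), \qquad \ell^*(y)=\sum_{i,j}\varphi(y_{i,j})\, ,
\]
where $\mu$ ranges over the base model. For a table of counts, the supremum is attained in the closure of the model, at a table with the same sufficient statistic as $y$, see \cite[Chapter 4]{lauritzen}. The value $\ell(y)$ depends only on $A^ty$, and $\ell\le\ell^*$ because $\ell^*$ is the supremum over all tables $\mu$. Therefore
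\begin{equation}\label{dual}
\ell(y)\le\ell^*(z)\qquad\mbox{for all real } z\ge0 \mbox{ with } A^tz=A^ty \, .
\end{equation}
The likelihood ratio statistic of $M_0$ inside $M_1$ is
\begin{equation}\label{g2}
G^2(g)=2S(g)-2\ell(g^+)-2\sum_h N_h\log\frac{N_h}{N}\, , \qquad S(g)=\sum_h\ell(g^h)\, .
\end{equation}
Only the term $2S(g)$ varies on the fiber. For a real tolerance $\delta$ define
\[
p_\delta(f)=\PP\left\{g \ : \ G^2(g)\ge G^2(f)-\delta\right\}\, .
\]
The exact $p$-value is $p(f)=p_0(f)$. The tolerance keeps questions of numerical precision out of the discussion.

\begin{definition}
The input of the \emph{level-$\alpha$ problem} is $f$ and a power $\alpha$ of $1/2$. An algorithm solves it if, with probability at least $2/3$, it answers ``large'' when $p_{-1}(f)\ge\alpha$ and ``small'' when $p_1(f)\le\alpha/2$. In the other cases any answer is allowed.
\end{definition}

From here to the end of Sect.~\ref{lower}, the base model is quasi-symmetry and $H=2$. We read a table $y$ as a directed multigraph with $y_{i,j}$ arcs from $i$ to $j$. Let $\Gamma$ be the undirected multigraph underlying $f^+$. An orientation $\omega$ of its non-loop edges is admissible if it has the same out-degrees as $f^+$. A coloring $\chi$ of its edges is admissible if $N_h$ edges have color $h$, for $h=1,2$. A pair $(\omega,\chi)$ defines a table $g$, whose layer $h$ counts the arcs of color $h$.

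\begin{proposition}\label{null}
If $\omega$ and $\chi$ are independent and uniform among the admissible orientations and colorings, then $g$ has distribution $\PP$.
\end{proposition}
\begin{proof}
The tables obtained are those of ${\mathcal F}(f)$. The number of pairs giving $g$ is $\prod_{i<j}(f^+_{i,j}+f^+_{j,i})!\,\prod_i f^+_{i,i}!\,/\prod_{i,j,h} g^h_{i,j}!$, and the numerator does not depend on $g$.
\end{proof}

Quasi-symmetry is a form of the Bradley--Terry model \cite{fl}. Its means can be written as $\mu_{i,j}=s_{i,j}\,\sigma(\theta_i-\theta_j)$, with $s$ symmetric and $\sigma(x)=1/(1+e^{-x})$. Maximizing over $s$ gives
\begin{equation}\label{bt}
\ell(y)=\sum_i\varphi(y_{i,i})+\sum_{i<j}\varphi(y_{i,j}+y_{j,i})+\sup_{\theta}\sum_{i\ne j}y_{i,j}\log\sigma(\theta_i-\theta_j)\, .
\end{equation}
The role of strong connectivity in this supremum is classical \cite{ford}. We need the following special case.

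\begin{proposition}\label{tree}
If $y$ has no directed cycle through three or more vertices, then $\ell(y)=\ell^*(y)$.
\end{proposition}
\begin{proof}
Inside a strong component every arc lies on a directed cycle, so the opposite arc is also present. Hence the underlying simple graph of the component is a tree, and we can choose $\theta$ with $\theta_i-\theta_j=\log(y_{i,j}/y_{j,i})$ on its edges. Now shift the components apart along a topological order, so that $\sigma(\theta_i-\theta_j)\to1$ on each arc between two components. In the limit every cell is fitted exactly.
\end{proof}

\begin{proposition}\label{mc}
For two tables under quasi-symmetry we have $p(f)\ge4^{-N}$, and the level-$\alpha$ problem can be solved in time $\alpha^{-1}\poly(N,I)$.
\end{proposition}
\begin{proof}
There are at most $4^N$ pairs $(\omega,\chi)$, and one of them gives $f$. This proves the first claim, and allows us to assume $\alpha\ge4^{-N}$.

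We sample $\omega$ as in \cite{mw}. Form a bipartite graph with the non-loop edges of $\Gamma$ on one side, and as many copies of each vertex as its prescribed out-degree on the other. Join each edge to the copies of its endpoints. All admissible orientations correspond to the same number of perfect matchings. By \cite{jsv}, a perfect matching of a bipartite graph can be sampled within total variation distance $\beta$ from uniform, in time polynomial in the size and in $\log(1/\beta)$. We take $\beta=\alpha/100$.

To evaluate Eq.~\eqref{bt}, sort the coordinates of $\theta$ and shrink to $\log(100N)$ every larger gap between consecutive ones. Each logarithm which decreases remains at least $-1/(100N)$, so the loss is at most $1/100$. It is therefore enough to maximize a concave function with gradient $O(N)$ on a box of side $I\log(100N)$. The projected gradient method then gives $G^2$ within $1/4$ in polynomial time.

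A sampled table has computed statistic at least that of $f$ with probability between $p_{-1}(f)-\beta$ and $p_1(f)+\beta$. By Chebyshev's inequality, it suffices to compare with $3\alpha/4$ the frequency of this event in $O(1/\alpha)$ independent samples.
\end{proof}

\section{Lower bounds under quasi-symmetry}\label{lower}

\begin{definition}
A \emph{network} $W$ is an acyclic directed multigraph without isolated nodes, with two distinguished nodes $s\ne t$ and $m$ arcs, each labeled by a literal. Let $x_1,\ldots,x_n$ be the variables which occur, so that $n\le m$. An assignment \emph{cuts} $W$ if every directed path from $s$ to $t$ contains a false literal. We denote by $q(W)$ the fraction of the $2^n$ assignments which cut $W$.
\end{definition}

A formula $F$ over $\wedge,\vee,\neg$ with $m$ leaves gives a network with $m$ arcs: push the negations of $\neg F$ to the leaves, and use series composition for $\wedge$ and parallel composition for $\vee$. The assignments which cut it are those satisfying $F$. A deterministic branching program is also a network, with $t$ the rejecting node.

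\begin{theorem}\label{main}
Fix $0<\varepsilon<1/2$. Given a network $W$ with $m$ arcs and an integer $k\ge m$, one can construct, in deterministic time polynomial in $k$, two $I\times I$ tables $f=(f^1,f^2)$ with $N_1=N_2$, $I\le N$ and $k\le N^{\varepsilon}$, for which the following holds under quasi-symmetry. For every $\delta$ with $|\delta|\le N^{1-\varepsilon}$:
\begin{itemize}
\item[(a)] $|p_\delta(f)-q(W)|\le2^{-k}$;
\item[(b)] $p_\delta(f)\le2^{-N^{1-\varepsilon}}$ if $q(W)=0$.
\end{itemize}
\end{theorem}

The directions of some long cycles of $\Gamma$ will store an assignment, and many copies of $W$ will read it. The layers of a copy can contain a long directed cycle only if the assignment does not cut $W$, and such a cycle lowers $G^2$ on average. Unwanted orientations are made rare by repeating a gadget, a standard device in the hardness of approximate counting \cite{jvv}.

\subsection{The multigraph}

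Put $c=\lceil24/\varepsilon\rceil$. Let $\lambda$ be the least even integer which is at least $2k$ and at least a large constant $\lambda_0(\varepsilon)$, and put $R=\lambda^c$. We use without further comment that $\lambda$ is large in terms of $\varepsilon$. Add to $W$ a return arc from $t$ to $s$, labeled by a new variable $x_0$ which is always regarded as true. The resulting graph $W^+$ has $m'=m+1\le\lambda$ arcs. An assignment fails to cut $W$ if and only if $W^+$ has a directed cycle of true literals.

The multigraph $\Gamma$ is built from the following parts.
\begin{itemize}
\item A \emph{gate} is a single edge, and a \emph{bundle} is a set of $2\lambda$ parallel edges.
\item A \emph{spring} is a path made of $\lambda^2$ bundles.
\item A \emph{strand} from $u$ to $v$ is the series composition of a spring, a gate, a spring, a gate and a spring. The direction from $u$ to $v$ is called forward.
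\item A \emph{block} is a copy of $W^+$ in which every arc is replaced by $\lambda$ internally disjoint strands. In each strand the first gate belongs to $x_0$, and the second gate belongs to the variable in the label of the arc.
\item A \emph{wire} is a path of $\lambda+1$ single edges.
\end{itemize}
Take $R$ disjoint blocks. For $r=0,\ldots,n$, list the gates of $x_r$ block after block, and join them in this cyclic order by wires with new inner vertices, so as to form a cycle $C_r$. Attach the wires so that a walk around $C_r$ in the order of the list crosses each gate forward, except for the second gates with a negated label, which it crosses backward. We call this the positive direction of $C_r$. The cycles $C_0,\ldots,C_n$ are vertex-disjoint, and each endpoint of a gate meets exactly one bundle.

The multigraph has no loops and all degrees are at least $2$, so $I\le N$. A block has $3m'\lambda^3$ bundles and at most $7\lambda^5$ edges, and
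\begin{equation}\label{size}
\lambda^c\le N=Rm'\lambda\,(6\lambda^3+2\lambda+4)\le\lambda^{c+6}\, .
\end{equation}
In particular $k\le N^\varepsilon$ and $N^{1-\varepsilon}\le\lambda^{c-18}$. The observed table will have $N_1=N_2$, and $f^+$ will be an Eulerian orientation of $\Gamma$. Thus the admissible orientations are the Eulerian ones, where in-degree and out-degree agree at each vertex.

\subsection{The orientations}

In an Eulerian orientation, the balance at the inner vertices of a spring forces all its bundles to have the same number $\lambda+w$ of forward edges. We say that the spring \emph{leaks} if $w\ne0$, and that a block is \emph{sound} if none of its springs leaks.

In a sound block, consider the stretch of $C_r$ from the first to the last gate of $x_r$ in that block. The bundles meeting it are balanced, so all its edges point the same way. The \emph{assignment of the block} declares $x_r$ true if the stretches of $C_r$ and $C_0$ are both positive or both negative. By construction:
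\begin{itemize}
\item[($*$)] in a sound block the first gates are all forward or all backward, and the two gates of a strand point the same way if and only if its literal is true.
\end{itemize}

\begin{proposition}\label{leak}
Let $\omega$ be a uniform Eulerian orientation. For each integer $d\ge1$, the probability that at least $d$ springs leak is at most $2^{-2\lambda d/3}$. Given that no spring leaks, all blocks have the same assignment, and it is uniform on $\{0,1\}^n$.
\end{proposition}
\begin{proof}
Prescribe the value $w$ of every spring. The springs can be oriented in $\prod\binom{2\lambda}{\lambda+w}^{\lambda^2}$ ways. Each $C_r$ can then be oriented in at most two ways, since the balance at a vertex determines the direction of one edge of $C_r$ from the preceding one. If all the values $w$ vanish, the completions are exactly the $2^{n+1}$ choices of a cyclic direction for each $C_r$. This proves the last claim.

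For each of the $2\lambda$ values $w\ne0$ we have
\[
\left(\binom{2\lambda}{\lambda+w}\Big/\binom{2\lambda}{\lambda}\right)^{\lambda^2}\le\left(\frac{\lambda}{\lambda+1}\right)^{\lambda^2}\le2^{-\lambda}\, .
\]
Comparing with the orientations without leaks, a given set of $i$ springs is the set of leaking springs with probability at most $(2\lambda2^{-\lambda})^i$. There are at most $3\lambda^{c+2}$ springs, and $\sum_{i\ge d}(6\lambda^{c+3}2^{-\lambda})^i\le2^{-2\lambda d/3}$.
\end{proof}

\subsection{The statistic}

Let $g^{h,b}$ be the part of the layer $g^h$ inside the block $b$, and put
\[
S_b=\ell(g^{1,b})+\ell(g^{2,b})\, ,\qquad S_b^*=\ell^*(g^{1,b})+\ell^*(g^{2,b})\, .
\]
We have $S_b\le S_b^*\le7\lambda^5\log(2\lambda)$, and $\theta=0$ in Eq.~\eqref{bt} gives $S_b\ge-7\lambda^5\log2$. Hence $|S_b|\le\lambda^6$. Moreover,
\begin{equation}\label{sum}
S(g)\le\sum_{b=1}^RS_b\, ,\quad\mbox{with equality if every wire has both colors.}
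\end{equation}
Indeed, an edge of a wire contributes to Eq.~\eqref{bt} only through a non-positive logarithm, and the blocks are vertex-disjoint. If every wire has both colors, then in each layer the pieces of the wires are paths with at most one end on a block. We can then choose $\theta$ on their other vertices so that these logarithms tend to $0$.

A \emph{free coloring} gives the edges independent uniform colors. In a sound block with a free coloring, the four counts of a bundle (two directions and two colors) are distributed as a binomial variable $X$ with parameters $\lambda$ and $1/2$. Gates contribute nothing to $S_b^*$. Hence $\EE S_b^*=\tau$, where
\[
\tau=12m'\lambda^3\,\EE\varphi(X)\ge0\, . \qquad\mbox{We also put}\qquad\Delta=\frac1{12\lambda^2}\, .
\]

\begin{proposition}\label{block}
Fix an Eulerian orientation and a sound block $b$, and take a free coloring. If the assignment of the block cuts $W$, then $\EE S_b=\tau$. Otherwise $\EE S_b\le\tau-\Delta$.
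\end{proposition}
\begin{proof}
Suppose that $g^{h,b}$ has a directed cycle through three or more vertices. The inner vertices of a strand have only two neighbors in the block, so the cycle runs through whole strands. By ($*$) their literals are true, and they are traversed all forward or all backward. Thus $W^+$ has a directed cycle of true literals. Consequently, if the assignment cuts $W$, Proposition \ref{tree} gives $S_b=S_b^*$ for every coloring.

Now suppose that $W^+$ has a directed cycle of true literals, with $j\ge2$ arcs. With probability at least $1-\lambda(3/4)^\lambda$, each of these arcs has a strand with both gates of color $1$. Select the first such strand for each arc. The selected strands form a ring with $2j$ gates and $3j\lambda^2$ bundles, and by ($*$) its gates all point the same way around it. For a bundle $e$ of the ring, let $a_e$ and $a'_e$ be the numbers of edges of color $1$ pointing in that direction and in the opposite one. The selection depends only on the colors of the gates, so these numbers are independent copies of $X$. They are all positive with probability at least $1-6\lambda^32^{-\lambda}$. Given this, by symmetry, $\sum_e\log(a_e/a'_e)\ge0$ with probability at least $1/2$. All the above events therefore occur together with probability at least $1/4$.

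Assume that they occur, and put $y=g^{1,b}$ and $\zeta=1/(6\lambda^2)$. Obtain $z$ from $y$ by subtracting $\zeta$ from each cell along the ring, in the direction of the gates, and adding $\zeta$ to the transposed cell. This is a fraction of a symmetric loop in the sense of \cite{br}, so $A^tz=A^ty$, and $z\ge0$. A gate contributes to $\ell^*(y)-\ell^*(z)$ the amount
\[
-\varphi(1-\zeta)-\varphi(\zeta)\ge\zeta\log(1/\zeta)\ge\zeta\, .
\]
From $\log(1+x)\le x$ we get $\varphi(u+v)\le\varphi(u)+v(1+\log u)+v^2/u$ for $u>0$ and $u+v\ge0$. Hence a bundle contributes
\[
\varphi(a_e)+\varphi(a'_e)-\varphi(a_e-\zeta)-\varphi(a'_e+\zeta)\ge\zeta\log(a_e/a'_e)-2\zeta^2\, .
\]
Summing and using Eq.~\eqref{dual},
\[
S_b^*-S_b\ge\ell^*(y)-\ell^*(z)\ge2j\zeta-6j\lambda^2\zeta^2=j\zeta\ge4\Delta\, .
\]
Since $S_b^*-S_b\ge0$ for all the other colorings, we obtain $\EE S_b\le\tau-\Delta$.
\end{proof}

It remains to place the observed value of the statistic between these two regimes.

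\begin{proposition}\label{observed}
In time polynomial in $\lambda$ one can find an Eulerian orientation and a coloring of $\Gamma$, with $N/2$ edges of each color, whose table $f$ satisfies
\[
R(\tau-\Delta/2)\le S(f)\le R(\tau-\Delta/4)\, .
\]
\end{proposition}
\begin{proof}
Orient each $C_r$ positively, and half of each bundle forward. Give color $1$ to the first gates and color $2$ to the second gates. Color each wire alternately, starting with the color opposite to the gate which precedes it. A gate and its wire have $\lambda+2$ edges, half of each color. Every wire has both colors, and no layer contains a whole strand. By Eq.~\eqref{sum} and Proposition \ref{tree}, $S(f)=\sum_bS_b^*$ however the bundles are colored.

Each bundle will be either \emph{even}, with all four counts equal to $\lambda/2$, or \emph{split}, with the forward edges of color $1$ and the backward edges of color $2$. Both types have $\lambda$ edges of each color. They contribute $4\varphi(\lambda/2)$ and $2\varphi(\lambda)=4\varphi(\lambda/2)+2\lambda\log2$ respectively. On $(0,\lambda]$ we have $\varphi''\ge1/\lambda$ and $\varphi(x)\le x\log\lambda$, and $X$ has variance $\lambda/4$. Therefore
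\[
4\varphi(\lambda/2)+1/2\le4\,\EE\varphi(X)\le2\varphi(\lambda)\, .
\]
So $S(f)\le R(\tau-\Delta)$ if all bundles are even, and $S(f)\ge R\tau$ if all are split. Changing one bundle at a time raises $S(f)$ by steps of $2\lambda\log2<R\Delta/16$. A suitable number of split bundles is found by computing $\tau$ and $S(f)/R$ within $\Delta/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $f$ from Proposition \ref{observed}, and generate $g$ from $(\omega,\chi)$ as in Proposition \ref{null}. The coloring $\chi$ is a free coloring conditioned on an event of probability at least $1/(N+1)$.

Given $\omega$, under a free coloring the variables $S_b$ are independent and lie in $[-\lambda^6,\lambda^6]$. Let $E(\omega)$ be the expectation of their sum. Call $\chi$ \emph{typical} for $\omega$ if $|\sum_bS_b-E(\omega)|\le R\Delta/8$. By Hoeffding's inequality, for every $\omega$ the probability that $\chi$ is not typical is at most
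\begin{equation}\label{hoeff}
2(N+1)\exp\left(-\frac{R\Delta^2}{128\lambda^{12}}\right)\le2^{-\lambda^{c-17}}\, .
\end{equation}
The probability that some wire has only one color is at most $(N+1)N2^{-\lambda}$. We single out two events.

(i) No spring leaks, the common assignment cuts $W$, every wire has both colors, and $\chi$ is typical. Then $E(\omega)=R\tau$ by Proposition \ref{block}, and Eq.~\eqref{sum} gives
\[
S(g)\ge R(\tau-\Delta/8)\ge S(f)+R\Delta/8\, .
\]

(ii) At most $R/\lambda^9$ springs leak, no sound block has an assignment which cuts $W$, and $\chi$ is typical. At most $R/\lambda^9$ blocks are not sound, and for them $S_b\le\tau-\Delta+2\lambda^6$. Hence $E(\omega)\le R(\tau-\Delta)+2R/\lambda^3\le R(\tau-3\Delta/4)$, and Eq.~\eqref{sum} gives
\[
S(g)\le R(\tau-5\Delta/8)\le S(f)-R\Delta/8\, .
\]

By Eq.~\eqref{g2}, in both cases $G^2(g)$ differs from $G^2(f)$ by at least $R\Delta/4$, which exceeds $\lambda^{c-18}\ge|\delta|$. Thus the event defining $p_\delta(f)$ contains (i) and is disjoint from (ii).

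If no spring leaks, every wire has both colors and $\chi$ is typical, then (i) or (ii) holds, according to whether the common assignment cuts $W$ or not. By Proposition \ref{leak} and Eq.~\eqref{hoeff},
\[
|p_\delta(f)-q(W)|\le2^{-2\lambda/3}+(N+1)N2^{-\lambda}+2^{-\lambda^{c-17}}\le2^{-\lambda/2}\le2^{-k}\, .
\]
This is (a). If $q(W)=0$, no assignment cuts $W$. Then (ii) can fail only if more than $\lambda^{c-9}$ springs leak or $\chi$ is not typical. Therefore
\[
p_\delta(f)\le2^{-\lambda^{c-9}}+2^{-\lambda^{c-17}}\le2^{-\lambda^{c-18}}\le2^{-N^{1-\varepsilon}}\, ,
\]
which is (b).
\end{proof}

\begin{corollary}\label{cor}
Consider the comparison of two tables under quasi-symmetry.
\begin{itemize}
\item[(1)] For every $0<\varepsilon<1/2$ it is NP-hard to distinguish $p(f)\ge2^{-N^\varepsilon}$ from $p(f)\le2^{-N^{1-\varepsilon}}$.
\item[(2)] If the level-$\alpha$ problem can be solved in time $\alpha^{-\gamma}\poly(N,I)$, then satisfiability of formulas and of deterministic branching programs with $n$ variables and size $m$ can be decided in randomized time $2^{\gamma n}\poly(m)$.
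\item[(3)] If $p(f)$ can be computed within $1/10$ in deterministic time $\poly(N,I)$, then the fraction of satisfying assignments of any formula or deterministic branching program can be computed within $1/9$ in deterministic polynomial time.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} to the corresponding network, with $k=m+10$. Then $N$ and $I$ are polynomial in $m$. If $q(W)>0$, then $q(W)\ge2^{-n}$, and so
\[
p(f)\ge p_{-1}(f)\ge2^{-n-1}\ge2^{-N^\varepsilon}\, .
\]
If $q(W)=0$, then $p(f)\le p_1(f)\le\min\{2^{-n-2},2^{-N^{1-\varepsilon}}\}$. This proves (1), and also (2) with $\alpha=2^{-n-1}$. Part (3) follows from (a).
\end{proof}

\begin{remark}
The corollary applies to all algorithms, whatever Markov basis or sampling scheme they use. Taking $\varepsilon$ small, (1) shows that it is NP-hard even to approximate $\log(1/p)$ within a factor $N^{1-\varepsilon'}$, for any fixed $\varepsilon'>0$. Part (1) also holds with a tolerance as large as $N^{1-\varepsilon}$ on the statistic.
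\end{remark}

\section{Small $p$-values under quasi-independence}\label{upper}

In this section the base model is quasi-independence, and we show that the simulation can be improved drastically.

\begin{theorem}\label{qi}
Fix $H\ge2$. There is a randomized algorithm which, given $f$ and rational numbers $\delta,\eta\in(0,1)$, runs in time polynomial in $N$, $I$, $1/\delta$ and $1/\eta$, and returns with probability at least $3/4$ a number $\hat p$ such that
\[
(1-\eta)\,p(f)\le\hat p\le(1+\eta)\,p_\delta(f)\, .
\]
\end{theorem}

With $\delta=1/2$ and $\eta=1/4$, this solves the level-$\alpha$ problem in polynomial time for all $\alpha$ at once. The proof combines dynamic programming on rounded sums, as in \cite{dyer}, with the estimator for a union of events in \cite{klm}. It exploits the classical fact that the likelihood equations of quasi-independence reduce to one scalar unknown, see \cite{wagner}.

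Let $y$ be a table of counts with total at most $N$. Let $d_i$ be its diagonal counts, let $r_i$ and $c_i$ be its row and column sums off the diagonal, and put $\nu=\sum_ir_i=\sum_ic_i$. For $z\in{\mathbb R}_{\ge0}^I$ define
\begin{equation}\label{Phi}
\Phi(z)=\sum_{i=1}^I\left[\varphi(d_i)+\varphi(r_i+z_i)+\varphi(c_i+z_i)-\varphi(z_i)\right]-\varphi\Big(\nu+\sum_{i=1}^Iz_i\Big)\, .
\end{equation}
Fix an integer $K\ge N^2+I$, and let ${\mathcal Z}$ be the set of multiples of $1/K$ in $[0,K]$. Let ${\mathcal T}$ consist of $\infty$ and of the numbers $(r+z)(c+z)/z$ with $r,c\in\{0,\ldots,N\}$ and $0<z\in{\mathcal Z}$.

A \emph{rule} is a triple $\kappa=(i_0,\bar z,t)$ in $\{1,\ldots,I\}\times{\mathcal Z}\times{\mathcal T}$. It defines a vector $z^\kappa$ as follows. We set $z^\kappa_{i_0}=\bar z$. For $i\ne i_0$, we let $z_i^\kappa$ be the largest $z\in{\mathcal Z}$ such that
\[
0<z\le\sqrt{r_ic_i}\qquad\mbox{and}\qquad(r_i+z)(c_i+z)/z\ge t\, ,
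\]
or $0$ if there is none. There are $\poly(K)$ rules. Given the rule, $z_i^\kappa$ depends only on $(i,r_i,c_i)$.

\begin{proposition}\label{rules}
We have $0\le\ell(y)-\max_\kappa\Phi(z^\kappa)=O\left((N^2+I\log K)/K\right)$.
\end{proposition}
\begin{proof}
Let $y(z)$ be $y$ with its diagonal replaced by $z$. The diagonal is fitted exactly, so $\ell(y)=\ell(y(z))+\sum_i[\varphi(d_i)-\varphi(z_i)]$. The analogue of $\ell(y(z))$ for the smaller independence model is
\[
\sum_i[\varphi(r_i+z_i)+\varphi(c_i+z_i)]-\varphi\Big(\nu+\sum_iz_i\Big)\, .
\]
Hence $\Phi(z)\le\ell(y)$ for all $z$. If a non-negative table $\mu$ of rank one satisfies $A^t\mu=A^ty(z)$, then the displayed quantity equals $\ell^*(\mu)$, and Eq.~\eqref{dual} gives $\Phi(z)=\ell(y)$.

Suppose first that $r_i+c_i=\nu$ for some $i$, so that all the off-diagonal counts lie in row $i$ or in column $i$. For the rule $\kappa=(i,K,\infty)$ we get
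\[
\ell^*(y)-\Phi(z^\kappa)=\varphi(r_i+c_i+K)-\varphi(r_i+K)-\varphi(c_i+K)+\varphi(K)\le\frac{r_ic_i}{K}\, ,
\]
because $\varphi''\le1/K$ on $[K,\infty)$. Since $\ell\le\ell^*$, this case is settled.

Suppose now that $r_i+c_i<\nu$ for all $i$. The maximum likelihood fit has off-diagonal sums $r_i$ and $c_i$, and is a limit of tables with off-diagonal entries $u_iv_j$. The products $u_iv_i$ stay bounded along this sequence. Otherwise, along a subsequence, $u_jv_{j'}=(u_jv_i)(u_iv_{j'})/(u_iv_i)\to0$ for all $j,j'\ne i$, which would give $r_i+c_i=\nu$. A subsequence of the full tables $(u_iv_j)$ thus converges to a table $\mu$ of rank one, whose diagonal $z$ satisfies $\Phi(z)=\ell(y)$.

Let $t$ be the total of $\mu$, and let $w_i$ be the sum of its entries outside row $i$ and column $i$. Rank one gives $z_iw_i=r_ic_i$, and hence $(r_i+z_i)(c_i+z_i)=tz_i$. Since $w_i\ge\nu-r_i-c_i\ge1$, we have $z_i\le N^2$. Choose $i_0$ with $z_{i_0}$ largest. For $i\ne i_0$ we have $w_i\ge z_{i_0}\ge z_i$, so $z_i\le\sqrt{r_ic_i}$.

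Round $z_{i_0}$ down to $\bar z\in{\mathcal Z}$, and round $t$ up to an element of ${\mathcal T}$. The second rounding changes none of the comparisons defining $z^\kappa$. The function $x\mapsto(r_i+x)(c_i+x)/x$ is strictly decreasing on $(0,\sqrt{r_ic_i}\,]$, and $z_i=0$ exactly when $r_ic_i=0$. Hence the resulting rule has $z_i-1/K<z_i^\kappa\le z_i$ for all $i$. A change of at most $1/K$ in an argument bounded by $\poly(K)$ changes $\varphi$ by $O(K^{-1}\log K)$. Therefore $\Phi(z)-\Phi(z^\kappa)=O(IK^{-1}\log K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{qi}]
In Eq.~\eqref{Phi} with $z=z^\kappa$, replace each bracket and the last term by a multiple of $1/K$ within distance $2/K$, using a fixed numerical procedure. Call the result $\ell_\kappa(y)$, and put $\tilde S(g)=\sum_h\max_\kappa\ell_\kappa(g^h)$. By Proposition \ref{rules} we can choose $K=\poly(N,I,1/\delta)$ so that $|\tilde S-S|\le\delta/8$ on the fiber. The event
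\[
{\mathcal E}=\{g \ : \ \tilde S(g)\ge\tilde S(f)-\delta/4\}
\]
then satisfies $p(f)\le\PP({\mathcal E})\le p_\delta(f)$. It is the union of the events
\[
{\mathcal E}_{\kappa_1,\ldots,\kappa_H}=\Big\{g \ : \ \sum_h\ell_{\kappa_h}(g^h)\ge\tilde S(f)-\delta/4\Big\}\, .
\]
Their number $J$ is polynomial, because $H$ is fixed. We rename them ${\mathcal E}_1,\ldots,{\mathcal E}_J$.

These events depend only on the \emph{profile} $(d_i^h,r_i^h,c_i^h)_{i,h}$ of $g$. The fiber prescribes the sums over $h$ of $d_i^h$, $r_i^h$ and $c_i^h$ for each $i$. It also requires $\sum_ir_i^h=\sum_ic_i^h=N_h-\sum_id_i^h$ for each $h$. The probability of such a profile is proportional to the product over the layers of
\[
\sum_{y}\frac1{\prod_{i,j}y_{i,j}!}=\sum_{0\le k_i\le\min(r_i,c_i)}\Big(\nu-\sum_ik_i\Big)!\,\prod_{i=1}^I\frac{(-1)^{k_i}}{d_i!\,k_i!\,(r_i-k_i)!\,(c_i-k_i)!}\, ,
\]
where $y$ ranges over the tables with the given $d,r,c$. This identity follows by taking the coefficient of $u^rv^c$ in
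\[
\exp\Big(\sum_{i\ne j}u_iv_j\Big)=\exp\Big(\sum_iu_i\sum_jv_j\Big)\prod_i\exp(-u_iv_i)\, .
\]

Fix one event ${\mathcal E}_a$, and process the categories $i=1,\ldots,I$ in order. For each layer, record the partial sums of $d_i$, $r_i$, $c_i$, $k_i$, $z_i^\kappa$ and of the rounded brackets. There are polynomially many states, and polynomially many choices of the $4H$ integers $d_i^h,r_i^h,c_i^h,k_i^h$ at each step. The final state determines the remaining factorials, the constraints on the layers, and membership in ${\mathcal E}_a$. All the weights are rational, with common denominator $(N!)^{4HI}$. Dynamic programming thus computes exactly, in polynomial time, the weight of ${\mathcal E}_a$ and that of the whole fiber. It does so also when the profile of the first few categories is prescribed. Consequently we can compute $\PP({\mathcal E}_a)$, and we can sample the profile conditionally on ${\mathcal E}_a$, one category at a time.

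Finally, choose $a$ with probability proportional to $\PP({\mathcal E}_a)$, sample a profile conditionally on ${\mathcal E}_a$, and let $Y$ be the reciprocal of the number of events containing it. Then $1/J\le Y\le1$ and $\EE Y=\PP({\mathcal E})/\sum_a\PP({\mathcal E}_a)$. By Chebyshev's inequality, $O(J/\eta^2)$ repetitions estimate $\PP({\mathcal E})$ with relative error $\eta$, with probability at least $4/5$. Carrying out the random choices with polynomially many fair bits adds an exponentially small probability of failure.
\end{proof}

\section{Examples}\label{examples}

The first example shows on a small fiber how directed cycles lower the statistic. The second is a consequence of Theorem \ref{main} which involves no assumption from complexity theory.

\subsection{Three categories}

Let $f^1$ have one count in each of the cells $(1,2)$, $(2,3)$ and $(3,1)$, and let $f^2$ be its transpose. Then $\Gamma$ is a triangle with doubled edges, and it has $20$ admissible colorings. It has $10$ Eulerian orientations: in $8$ of them each pair of parallel edges is balanced, and in $2$ all the edges point the same way around the triangle. Here $\ell(f^+)=0$, so $G^2=2S+12\log2$.

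A layer which is a directed triangle has $\ell=-3\log2$. Any other layer has $\ell=\ell^*$ by Proposition \ref{tree}, and this value is $2\log2$ if the layer has a double arc and $0$ otherwise. The null distribution is in Tab.~\ref{tab}.

\begin{table}[htbp]
\caption{\label{tab}Null distribution of $G^2$ for a triangle with doubled edges.}
\centering
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
Layers & Pairs $(\omega,\chi)$ & $G^2$ & Probability\\
\noalign{\smallskip}\hline\noalign{\smallskip}
both are directed triangles & $8\cdot2+2\cdot8$ & $0$ & $0.16$\\
no directed triangle, no double arc & $8\cdot18$ & $12\log2$ & $0.72$\\
both have a double arc & $2\cdot12$ & $20\log2$ & $0.12$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\subsection{Equal statistics and opposite conclusions}

Consider two paths from $s$ to $t$, with two arcs each. In the network $W$, each path has the labels $x_1$ and $\neg x_1$, so $q(W)=1$. In the network $W'$, one path has $x_1$ twice and the other has $\neg x_1$ twice, so $q(W')=0$. Let $f$ and $f'$ be the tables of Theorem \ref{main} for the same $k$ and $\varepsilon$, with the same number of split bundles.

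The two multigraphs differ only in the way the wires are attached. Hence $f$ and $f'$ have the same $I$, the same sample sizes, and the same pooled row and column totals. They also have the same value of $S$. Both pooled tables are Eulerian, so $\theta=0$ is optimal for them in Eq.~\eqref{bt}, and $\ell(f^+)=\ell(f'^+)$. Thus $G^2(f)=G^2(f')$, and yet
\[
p(f)\ge1-2^{-k}\, ,\qquad p(f')\le2^{-N^{1-\varepsilon}}\, .
\]
No reference distribution depending only on the dimensions, the sample sizes and the pooled margins can be accurate for both data sets.

\begin{thebibliography}{99}

\bibitem{abboud} A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams, Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made, \emph{Proc. 48th STOC} (2016), 375--388.

\bibitem{agresti} A. Agresti, \emph{Categorical Data Analysis}, 3rd ed., Wiley, 2013.

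\bibitem{aht} S. Aoki, H. Hara and A. Takemura, \emph{Markov Bases in Algebraic Statistics}, Springer, 2012.

\bibitem{br} C. Bocci and F. Rapallo, Exact tests to compare contingency tables under quasi-independence and quasi-symmetry, arXiv:1704.04926 (2017).

\bibitem{caussinus} H. Caussinus, Contribution \`a l'analyse statistique des tableaux de corr\'elation, \emph{Ann. Fac. Sci. Univ. Toulouse} 29 (1965), 77--183.

\bibitem{cygan} M. Cygan et al., On problems as hard as CNF-SAT, \emph{ACM Trans. Algorithms} 12 (2016), Article 41.

\bibitem{dlo} J. A. De Loera and S. Onn, Markov bases of three-way tables are arbitrarily complicated, \emph{J. Symbolic Comput.} 41 (2006), 173--181.

\bibitem{ds} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{dyer} M. Dyer, Approximate counting by dynamic programming, \emph{Proc. 35th STOC} (2003), 693--699.

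\bibitem{dkm} M. Dyer, R. Kannan and J. Mount, Sampling contingency tables, \emph{Random Structures Algorithms} 10 (1997), 487--506.

\bibitem{fast} \emph{Fast exact $p$-values for tests on counts}, preprint, arXiv:2612.32871 (2026).

\bibitem{fl} S. E. Fienberg and K. Larntz, Log linear representation for paired and multiple comparisons models, \emph{Biometrika} 63 (1976), 245--254.

\bibitem{ford} L. R. Ford, Jr., Solution of a ranking problem from binary comparisons, \emph{Amer. Math. Monthly} 64 (1957), 28--33.

\bibitem{golikov} N. Golikov, V. Sukhov, G. Korotkevich and A. Sergushichev, Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test $p$-values, arXiv:2607.12853 (2026).

\bibitem{harrison} M. T. Harrison, Conservative hypothesis tests and confidence intervals using importance sampling, \emph{Biometrika} 99 (2012), 57--69.

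\bibitem{jsv} M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, \emph{J. ACM} 51 (2004), 671--697.

\bibitem{jvv} M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, \emph{Theoret. Comput. Sci.} 43 (1986), 169--188.

\bibitem{klm} R. M. Karp, M. Luby and N. Madras, Monte-Carlo approximation algorithms for enumeration problems, \emph{J. Algorithms} 10 (1989), 429--448.

\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

\bibitem{mehta} C. R. Mehta and N. R. Patel, A network algorithm for performing Fisher's exact test in $r\times c$ contingency tables, \emph{J. Amer. Statist. Assoc.} 78 (1983), 427--434.

\bibitem{mw} M. Mihail and P. Winkler, On the number of Eulerian orientations of a graph, \emph{Algorithmica} 16 (1996), 402--414.

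\bibitem{mit} MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, ETH is dead, long live SH, arXiv:2611.02650 (2026).

\bibitem{wagner} S. S. Wagner, The maximum-likelihood estimate for contingency tables with zero diagonal, \emph{J. Amer. Statist. Assoc.} 65 (1970), 1362--1383.

\end{thebibliography}

\end{document}
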